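\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\M}{\mathbb{M}}
\newcommand{\MB}{\mathbb{M}_{BFS}}
\newcommand{\MD}{\mathbb{M}_{DFS}}
\newcommand{\MG}{\mathbb{M}_{AP}}
\newcommand{\ML}{\mathbb{M}_{\gamma}}
\newcommand{\MR}{\mathbb{M}_{\gamma}^{R}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{On the Trade-off between Manipulability and Welfare in\\
Maximum Vertex-Weighted Bipartite $b$-matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Maximum Vertex-weighted $b$-Matching (MVbM) game of Auricchio and Zhang, in which tasks have public values and agents can hide edges. There, deterministic truthful mechanisms lose a factor of $2$ in welfare, and optimal ones are manipulable. We determine the deterministic trade-off between these two extremes. Call a mechanism $\gamma$-truthful if no agent can multiply its payoff by more than $\gamma$ by misreporting. For every $\gamma\ge1$, the best approximation ratio of a deterministic $\gamma$-truthful mechanism, measured on truthful reports, is exactly $1+1/\gamma$. The mechanism attaining it runs in polynomial time, allows arbitrary and even private capacities, and has Price of Anarchy $2$. We then bound what randomization can add. A lottery over deterministic $\gamma$-truthful mechanisms has ratio at least $1+1/(\gamma+2\sqrt\gamma)$, and a mechanism that is $\gamma$-truthful in expectation has ratio at least $1+0.09/\gamma$. For unit capacities and $\gamma\ge2$, shuffling the agents in our mechanism gives ratio at most $1+1/(\gamma+\sqrt{2\gamma}-3)$. Finally, for unit capacities, $1+1/\gamma$ remains the exact deterministic ratio when the public value of a task depends on the agent.
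\end{abstract}

\section{Introduction}

A university preparing for a research assessment must attribute each publication it submits to one of its authors, and each author can be named only a limited number of times. The university wants the submitted publications to have the largest total score, while each author wants to be named on the best ones. An author may therefore leave a minor paper off her list, so that she is not moved away from a major one in favor of a coauthor. Whether she does so depends on how much she stands to gain. An omission takes some knowledge of the other lists, and it may be discovered. It may be worth the risk if it multiplies her score by a hundred, but not if it raises it by a tenth.

Auricchio and Zhang \cite{AZ23} modeled such situations as a Maximum Vertex-weighted $b$-Matching (MVbM) problem with public task values and agents who can hide edges; see also \cite{ALMZ25}. They showed that the greedy mechanism $\MG$ is truthful and $2$-approximate, and that no deterministic truthful mechanism does better. They also analyzed two optimal mechanisms, $\MB$ and $\MD$, which are not truthful. In fact, the factor that a liar can gain under these two is unbounded. The designer is thus offered either no manipulation and half of the welfare, or all of the welfare and unlimited manipulation. We ask how far the ratio $2$ can be lowered when a bounded gain from manipulation is tolerated.

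\paragraph{Earlier work on incentives in matching problems.}
Matching with public values and private edges goes back to Dughmi and Ghosh \cite{DG10}. For edge-weighted matchings they proved the tight deterministic ratio $2$, and a lower bound of about $1.094$ for randomized mechanisms. Chen, Gravin, and Lu \cite{CGL11} brought stable matchings into this model. Colini-Baldeschi et al.\ \cite{CKST24} used deferred acceptance to obtain a truthful mechanism whose ratio is $1+1/\gamma$ when it is handed a correct prediction of the optimum, and $1+\gamma$ otherwise. Their $\gamma$ measures the trust in the prediction. Our mechanisms receive no prediction.

The multiplicative gain from a lie, known as the incentive ratio, was introduced for markets by Chen, Deng, and Zhang \cite{CDZ11}. The closest use of it that we know is by Cembrano et al.\ \cite{CKKM26}. They bound the incentive ratio of a randomized mechanism that optimizes lexicographically over classes of values, as a step toward a truthful $6.018$-approximation for the much larger family of $2$-exchange systems. Our mechanism is lexicographic too, but it ranks covering a task and choosing its owner at two different places in the order. We are not aware of an earlier tight bound on the welfare of matching mechanisms with private edges at any incentive ratio strictly between $1$ and $\infty$.

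\begin{table}[t]
\centering
\caption{Bounds on the best approximation ratio of $\gamma$-truthful mechanisms. The lower bounds hold already for unit capacities. The bound marked with * requires unit capacities and $\gamma\ge2$.}
\label{tab}
\medskip
\begin{tabular}{l|c|c}
\toprule
 & Lower bound & Upper bound\\
\midrule
Deterministic & $1+1/\gamma$ & $1+1/\gamma$\\
Randomized, universally & $1+1/(\gamma+2\sqrt\gamma)$ & $1+1/(\gamma+\sqrt{2\gamma}-3)$*\\
Randomized, in expectation & $1+0.09/\gamma$ & $1+1/\gamma$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our Contributions.}
First, for every $\gamma\ge1$ we construct a deterministic polynomial-time mechanism $\ML$ that is $\gamma$-truthful and has approximation ratio $1+1/\gamma$, for arbitrary capacities. The idea is to postpone the choice of the owner of a task of value $q$ until all tasks worth more than $q/\gamma$ have been examined. The two-agent instance of \cite{AZ23}, with different values, shows that no deterministic $\gamma$-truthful mechanism does better. As a consequence, if a lie is detected with probability $\pi<1$ and the liar then gets nothing, the best deterministic truthful ratio is exactly $2-\pi$. We also show that $\ML$ has Price of Anarchy and Price of Stability $2$, as $\MB$ and $\MD$ do.

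We then turn to randomized mechanisms, and to the effect of shuffling the agents, a direction proposed in \cite{AZ23}. A loss of order $1/\gamma$ is unavoidable even if the gain is bounded only in expectation and the capacities are large. In particular, shuffling leaves the manipulability of $\MB$ and $\MD$ unbounded. If the gain must be bounded for every outcome of the coins, then even the leading term $1/\gamma$ cannot be improved. Shuffling $\ML$ does improve the next term when the capacities are one: in that case the best ratio of such mechanisms is $1+1/(\gamma+\Theta(\sqrt\gamma))$ as $\gamma\to\infty$.

Finally, we extend the exact deterministic bound to private capacities and, for unit capacities, to values that depend on the agent. Table~\ref{tab} collects the main bounds.

\section{Preliminaries}

This section fixes the notation and recalls the decomposition that most of our proofs use.

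\textbf{The MVbM Problem.}
We have a set $A$ of $n$ agents, a set $T$ of $m$ tasks, and a set of edges $E\subseteq A\times T$. Agent $a$ has an integer capacity $b_a\ge1$ and is adjacent to the set of tasks $T_a$. Task $t$ has a value $q_t>0$, and $q(S)=\sum_{t\in S}q_t$. For a set of edges $\mu$, let $\mu(a)$ be the set of tasks that $\mu$ joins to $a$. We call $\mu\subseteq E$ a $b$-matching if it covers each task at most once and $|\mu(a)|\le b_a$ for every $a$. The payoff of $a$ is $w_a(\mu)=q(\mu(a))$, and the welfare is $w(\mu)=\sum_a w_a(\mu)$. We write $\mu^*$ for a $b$-matching of maximum welfare.

The mechanisms of \cite{AZ23} scan the tasks by decreasing value and use a fixed priority order on the agents. $\MB$ and $\MD$ try to cover each task through an augmenting path, found by breadth-first and depth-first search respectively. $\MG$ gives each task to its unsaturated neighbor of highest priority, if there is one.

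\textbf{Alternating Trails.}
Let $\mu$ and $\mu'$ each cover every task at most once, and let $\mu\oplus\mu'$ be their symmetric difference. Direct the edges of $\mu'\setminus\mu$ from the agent to the task, and those of $\mu\setminus\mu'$ from the task to the agent. At every vertex, pair as many incoming edges with outgoing edges as possible. Following the pairs partitions $\mu\oplus\mu'$ into directed trails, some of which may be closed. We call them the \emph{trails of $(\mu,\mu')$}. A task is the last vertex of an open trail exactly when only $\mu'$ covers it, and the first vertex exactly when only $\mu$ covers it. The other tasks on a trail are \emph{inner} and are covered by both. Sometimes we \emph{cut} at one agent $a$, that is, we form no pairs at $a$. Then $a$ occurs only as an endpoint of trails.

\begin{lemma}\label{lem:trail}
Let $P$ be a trail of $(\mu,\mu')$. Both $\mu\oplus P$ and $\mu'\oplus P$ cover every task at most once. In both, every agent $c$ at which we did not cut has a number of tasks between $|\mu(c)|$ and $|\mu'(c)|$.
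\end{lemma}

\begin{proof}
The at most two edges of $\mu\oplus\mu'$ at a task lie on the same trail, so each task ends up assigned as in $\mu$ or as in $\mu'$. The load of $c$ changes only if $P$ contains an edge that is unpaired at $c$. These edges are all incoming or all outgoing, so $P$ contains at most one of them. It belongs to whichever of $\mu,\mu'$ gives $c$ more tasks. Hence switching $P$ in either set moves the load of $c$ one unit toward its load in the other.
\end{proof}

\section{The Game-Theoretical Setting}

We now describe the strategies of the agents, the measures of performance, and our mechanism.

\textbf{The Strategies.}
Until Section~\ref{sec:ecms} we work in the Edge Manipulation Setting (EMS) of \cite{AZ23}. Values and capacities are public, and agent $a$ reports a subset of its edges. A mechanism $\M$ returns a $b$-matching of the reported graph. We allow empty reports, but our lower bounds do not use them.

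\textbf{Bounded Manipulability.}
Let $1\le\gamma<\infty$. A deterministic mechanism is \emph{$\gamma$-truthful} if
\begin{equation}\label{eq:gt}
w_a(\M(E'))\le\gamma\,w_a(\M(E))
\end{equation}
for every instance, every agent $a$, and every $E'$ obtained from $E$ by deleting edges of $a$. The case $\gamma=1$ is truthfulness. A randomized mechanism is \emph{universally $\gamma$-truthful} if it draws, independently of the reports, a deterministic $\gamma$-truthful mechanism and runs it. It is \emph{$\gamma$-truthful in expectation} if \eqref{eq:gt} holds for the expected payoffs.

\textbf{Efficiency.}
The approximation ratio $ar(\M)$ is the supremum of $w(\mu^*)/\mathbb{E}[w(\M(E))]$ over all instances, with truthful reports. The Price of Anarchy (PoA) and the Price of Stability (PoS) replace the denominator with the welfare of the worst and of the best pure Nash equilibrium.

The next example shows that the two most direct ways of interpolating between $\MG$ and $\MB$ fail.

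\begin{example}\label{ex}
Take two agents of capacity $1$, with $a_1$ of higher priority, two tasks with $q_{t_1}>q_{t_2}$, and $E=\{(a_1,t_1),(a_1,t_2),(a_2,t_1)\}$. Suppose first that we limit the length of the augmenting paths. As soon as length $3$ is allowed, $a_1$ is moved to $t_2$, whereas it keeps $t_1$ by hiding $(a_1,t_2)$. The factor $q_{t_1}/q_{t_2}$ that it gains is unbounded. Suppose instead that we group the values between consecutive powers of $\gamma$, and assign each group for good before looking at the next, with ties resolved by priority. If the two values lie just above and just below a power of $\gamma$, then $t_2$ is lost and the ratio is close to $2$.
\end{example}

\textbf{The Mechanism $\ML$.}
We evaluate a $b$-matching on a list of \emph{tests}, each of which has a \emph{level}. For every task $t$ there are
\begin{enumerate}
\item[(i)] the \emph{cover test} $C_t$, of level $q_t$, which is passed if $t$ is covered;
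\item[(ii)] for every agent $a$, the \emph{ownership test} $O_{t,a}$, of level $q_t/\gamma$, which is passed if $t$ is assigned to $a$.
\end{enumerate}
The ownership tests of $t$ form a contiguous \emph{block} $B_t$, ordered from the highest priority to the lowest. We sort the cover tests and the blocks by nonincreasing level. Ties are broken by a fixed order of the tasks, with $C_t$ before $B_t$. The list does not depend on the reports.

For an edge $(a,t)$, let $\chi(a,t)$ be the vector indexed by the list that is $1$ at $C_t$ and $O_{t,a}$, and $0$ elsewhere. For a set of edges $\mu$, let $\chi(\mu)=\sum_{e\in\mu}\chi(e)$. We write $\prec$ for the lexicographic order on integer vectors; inequalities in this order can be added.

\begin{center}
\emph{$\ML$ returns the $b$-matching $\mu$ of the reported graph with the lexicographically largest $\chi(\mu)$.}
\end{center}

The maximizer is unique, since $\chi$ is injective. To compute it, give the $\ell$-th of the $N=m(n+1)$ tests the weight $2^{N-\ell}$, and give each edge the total weight of its two tests. Then $\ML$ solves one maximum weight bipartite $b$-matching problem with $N$-bit weights, which takes polynomial time. For $\gamma=1$ each block directly follows its cover test, so $\M_1=\MG$.

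We will repeatedly use the following identities. For $P\subseteq\mu\oplus\mu'$, put $z(P)=\chi(P\cap\mu')-\chi(P\cap\mu)$. Then
\begin{equation}\label{eq:z}
\chi(\mu\oplus P)=\chi(\mu)+z(P),\qquad \chi(\mu'\oplus P)=\chi(\mu')-z(P).
\end{equation}

\section{The Manipulability of Deterministic Mechanisms}

In this section we prove that $\ML$ is $\gamma$-truthful, bound its approximation ratio, and show that the bound cannot be improved. We begin with a lemma about arbitrary changes in the report of one agent.

\begin{lemma}\label{lem:dom}
Let $\mu$ be the output of $\ML$. Let $\mu'$ be its output after the edges and the capacity of one agent $a$ are replaced by arbitrary ones. If $S\subseteq\mu'(a)\cap T_a$ and $|S|\le b_a$, then $q(S)\le\gamma\,w_a(\mu)$.
\end{lemma}

\begin{proof}
For $\theta>0$, let
\[
X=\{t\in S:q_t>\gamma\theta\},\qquad Y=\{t\in\mu(a):q_t>\theta\}.
\]
It suffices to show $|X|\le|Y|$ for every $\theta$, because the integrals of the two sides over $\theta$ are $q(S)/\gamma$ and $w_a(\mu)$.

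Suppose that $|X|>|Y|$, and take the trails of $(\mu,\mu')$ cut at $a$. Since $X\cap\mu(a)\subseteq Y$, each $t\in X\setminus Y$ gives a trail whose first edge is $(a,t)$. A trail that ends at $a$ arrives from a task of $\mu(a)\setminus\mu'(a)$. At most $|Y\setminus X|<|X\setminus Y|$ such tasks belong to $Y$. Hence some trail $P$ starts with an edge $(a,t)$, $t\in X$, and either does not return to $a$ or returns from a task $t'$ with $q_{t'}\le\theta$. Let $P^-=P$ in the first case, and $P^-=P\setminus\{(a,t')\}$ in the second.

The set $\mu'\oplus P^-$ is feasible for the modified reports: agent $a$ only loses $t$, and Lemma~\ref{lem:trail} takes care of the other vertices. By the choice of $\mu'$ and \eqref{eq:z}, $z(P^-)\succ0$. Moreover, $z(P^-)$ is nonzero at $O_{t,a}$, whose level is $q_t/\gamma>\theta$. So the first nonzero entry of $z(P^-)$ is positive and has level above $\theta$.

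We now improve $\mu$, using that $t\in T_a$. If $P$ returns to $a$, then $\mu\oplus P$ is feasible for the original reports, and its vector is $\chi(\mu)+z(P^-)-\chi(a,t')$. If $P$ does not return and $|\mu(a)|<b_a$, then $\mu\oplus P$ is feasible and its vector is $\chi(\mu)+z(P^-)$. If $P$ does not return and $|\mu(a)|=b_a$, then $|Y|<|X|\le b_a$ gives a task $t'\in\mu(a)$ with $q_{t'}\le\theta$. Deleting $(a,t')$ from $\mu\oplus P$ makes it feasible, with vector $\chi(\mu)+z(P^-)-\chi(a,t')$. The tests of $t'$ have level at most $\theta$. In all three cases the new vector is therefore larger than $\chi(\mu)$, a contradiction.
\end{proof}

To bound the welfare, let $\mu$ be the output of $\ML$ and take the trails of $(\mu,\mu^*)$, without cuts. The difference $w(\mu^*)-w(\mu)$ is the sum over the trails $P$ of the \emph{deficits} $w(\mu\oplus P)-w(\mu)$. Call a trail \emph{deficient} if its deficit is positive. Such a trail ends at a task $d$ that $\mu$ does not cover, and its deficit is at most $q_d$. If it starts at a task $d'$, then $q_{d'}<q_d$. An inner task $t$ of the trail is a \emph{blocker} if $B_t$ precedes $C_d$. A blocker satisfies $q_d\le q_t/\gamma$.

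\begin{lemma}\label{lem:block}
Every deficient trail has a blocker.
\end{lemma}

\begin{proof}
Since $\mu\oplus P$ is feasible, $z(P)\prec0$. The entry of $z(P)$ at $C_d$ is $+1$, so some earlier entry is nonzero. The block $B_d$ comes after $C_d$, and so do all tests of $d'$, if $d'$ exists. The entries at the cover tests of the inner tasks are zero. The earlier entry thus lies in the block of an inner task.
\end{proof}

\begin{thm}\label{thm:upper}
For every $\gamma\ge1$ and arbitrary capacities, $\ML$ is $\gamma$-truthful and $ar(\ML)\le1+1/\gamma$.
\end{thm}

\begin{proof}
The first claim is Lemma~\ref{lem:dom} with $S=\mu'(a)$. For the second, choose a blocker on each deficient trail. These are distinct tasks covered by $\mu$, and each deficit is at most the value of the chosen blocker divided by $\gamma$. Hence $w(\mu^*)-w(\mu)\le w(\mu)/\gamma$.
\end{proof}

The matching lower bound uses the instance with which \cite{AZ23} bounds the PoA, with the values spread apart.

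\begin{thm}\label{thm:lower}
Every deterministic $\gamma$-truthful mechanism has approximation ratio at least $1+1/\gamma$, even with two agents of capacity $1$ and two tasks.
\end{thm}

\begin{proof}
Let $q_{t_1}=\gamma+\epsilon$ and $q_{t_2}=1$. When both agents report only $t_1$, a mechanism of finite ratio gives it to one of them, say $a_1$. Now add the edge $(a_1,t_2)$. By \eqref{eq:gt}, the payoff of $a_1$ is at least $(\gamma+\epsilon)/\gamma>1$, so $a_1$ still receives $t_1$. The welfare is $\gamma+\epsilon$ and the optimum is $\gamma+\epsilon+1$. Let $\epsilon\to0$.
\end{proof}

The two theorems can also be read as a statement about exact truthfulness under probabilistic verification, in the spirit of \cite{CESY12}.

\begin{cor}
Suppose that the agents are risk neutral, and that every misreport is detected with probability $\pi\in[0,1)$, in which case the liar's payoff is zero. Then the best approximation ratio of a deterministic truthful mechanism is exactly $2-\pi$.
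\end{cor}

\begin{proof}
Truthfulness now means \eqref{eq:gt} with $\gamma=1/(1-\pi)$, and $1+1/\gamma=2-\pi$.
\end{proof}

\section{The Price of Anarchy and the Price of Stability of $\ML$}

Theorem~\ref{thm:upper} measures the welfare on truthful reports. If the agents instead pursue every gain, however small, then no deterministic mechanism has a PoA below $2$ \cite{AZ23}. Our mechanism meets this bound as well. The proof is in the appendix.

\begin{thm}\label{thm:poa}
For every $\gamma\ge1$, the game induced by $\ML$ has a pure Nash equilibrium, and $PoA(\ML)=PoS(\ML)=2$. Moreover, every mixed or coarse correlated equilibrium has expected welfare at least $w(\mu^*)/2$.
\end{thm}

\section{The Manipulability of Randomized Mechanisms}

In this section we study how much of the loss $1/\gamma$ can be recovered by randomization. We first give the lower bounds, which average over a random instance with many agents.

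\begin{thm}\label{thm:rlower}
Let $\gamma\ge1$.
\begin{enumerate}
\item[(i)] Every universally $\gamma$-truthful mechanism has approximation ratio at least $1+1/(\gamma+2\sqrt\gamma)$, even for unit capacities.
\item[(ii)] For every $b\ge1$, every mechanism that is $\gamma$-truthful in expectation has approximation ratio at least $1+0.09/\gamma$ on the instances in which all capacities equal $b$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $p,v\in(0,1)$. There are $n$ agents of capacity $b$, and $\lfloor pn\rfloor b$ \emph{shared} tasks of value $1$ that are adjacent to everyone. For each agent there are also $b$ \emph{personal} tasks of value $v$. Independently of the others, an agent is \emph{narrow} with probability $p$ and \emph{broad} otherwise. A broad agent is adjacent to its personal tasks and a narrow one is not. Thus a broad agent can pose as a narrow one.

Let $bx_N$ be the expected number of shared tasks that an agent receives given that it is narrow, averaged over the agents. Define $bx_B$ in the same way for broad agents. Counting the shared tasks gives
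\[
D:=p-px_N-(1-p)x_B\ge0 .
\]
By the capacity constraints, the expected welfare divided by $nb$ is at most $p-D+(1-p)v(1-x_B)$. One feasible solution gives shared tasks to as many narrow agents as possible, and personal tasks to the broad ones. By the law of large numbers, the expected optimum divided by $nb$ is thus at least $p+(1-p)v-o(1)$ as $n\to\infty$. Consequently, if
\[
D+(1-p)v\,x_B\ge\Lambda\quad\text{for all large $n$,}
\]
then
\begin{equation}\label{eq:avg}
\frac1{ar(\M)}\le1-\frac{\Lambda}{p+(1-p)v}.
\end{equation}

(i) Let $b=1$ and $v<1/\gamma$. Fix the coins of the mechanism and the types of all agents but one. If this agent receives a shared task when narrow, then its payoff when broad is at least $1/\gamma>v$, so it again receives a shared task. The types are independent, hence $x_B\ge x_N$, and so $D+x_B\ge p$. We may therefore take $\Lambda=p(1-p)v$. With $p=1/(1+\sqrt\gamma)$ and $v\to1/\gamma$, the right-hand side of \eqref{eq:avg} tends to $1-(1+\sqrt\gamma)^{-2}$. Its reciprocal is $1+1/(\gamma+2\sqrt\gamma)$.

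(ii) Averaged over the agents, the expected payoff of a broad agent is at most $b(x_B+v)$. By independence, posing as narrow yields $bx_N$. So $x_N\le\gamma(x_B+v)$, which gives $D+Kx_B\ge p(1-\gamma v)$ for $K=p\gamma+1-p\ge1$. As $(1-p)v/K\le1$, we may take $\Lambda=(1-p)v\,p(1-\gamma v)/K$. Choose $v=u^2/\gamma$ and $p=u/(\gamma+u)$ with $u=3/5$. Then
\[
\frac{\Lambda}{p+(1-p)v}=\frac{u^2(1-u)}{\gamma(1+u)}=\frac{0.09}{\gamma},
\]
and the claim follows from \eqref{eq:avg}.
\end{proof}

By part (ii), an optimal mechanism is not $\gamma$-truthful in expectation for any finite $\gamma$. This applies to $\MB$ and $\MD$ under every distribution over priority orders.

Shuffling does help $\ML$. Let $\MR$ draw for each agent $a$ an independent \emph{rank} $r_a$, uniform in $[0,1]$, and run $\ML$ with smaller ranks having higher priority. The ranks affect only the order inside each block. For $\gamma=1$ and unit capacities this is the Ranking algorithm of Karp, Vazirani, and Vazirani \cite{KVV90}. Our analysis borrows two devices from that of Devanur, Jain, and Kleinberg \cite{DJK13}: a split that depends on the rank, and a threshold obtained by removing one agent.

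\begin{thm}\label{thm:shuffle}
The mechanism $\MR$ is universally $\gamma$-truthful. If $\gamma\ge2$, its approximation ratio on instances with unit capacities is at most
\[
1+\frac1{\gamma+\sqrt{2\gamma}-3}.
\]
\end{thm}

\begin{proof}
The first claim follows from Theorem~\ref{thm:upper}. For the second, set
\[
x=\sqrt{\gamma/2},\qquad\eta=\frac1{1+x}\le\frac12,\qquad h(r)=\min\{1,\,1-\eta+r\},\qquad\delta=\frac{1-\eta+\eta^2}{\gamma}.
\]
Fix $\mu^*$. We charge the deficits to the edges of $\mu^*$, and show that each $(a,t)\in\mu^*$ is charged at most $\delta q_t$ in expectation. We ignore ties between ranks, which have probability zero.

\emph{Step 1: the charges.}
Fix all ranks and let $\mu$ be the output. With unit capacities, a deficient trail is a path. Read backward from its last vertex, it begins
\[
d=s_0,\ c_0,\ s_1,\ c_1,\ \dots,\ s_L,\ c_L,
\]
where $(c_\ell,s_\ell)\in\mu^*$ for $\ell\le L$, and $(c_\ell,s_{\ell+1})\in\mu$ for $\ell<L$. Either $c_L$ is unmatched in $\mu$, or it holds one further task $d'$ with $q_{d'}<q_d$. By Lemma~\ref{lem:block}, there is a blocker among $s_1,\dots,s_L$. Let $s_f$ be the blocker of smallest index, and let $s_k$ be the blocker whose block comes first in the list. Then $f\le k$. Let $r$ be the rank of $c_{k-1}$, the owner of $s_k$ in $\mu$. We charge
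\begin{enumerate}
\item[(I)] $h(r)\,q_{s_k}/\gamma$ to the edge $(c_k,s_k)$;
\item[(II)] $(1-h(r))\,q_{s_{k-1}}$ to the edge $(c_{k-1},s_{k-1})$, if $f=k$;
\item[(III)] $\eta\,q_{s_f}/\gamma$ to the edge $(c_f,s_f)$, if $f<k$.
\end{enumerate}
Each edge of $\mu^*$ receives at most one charge. We check that the charges of the path add up to at least $q_d$. If $f<k$, this holds because $s_f$ and $s_k$ are blockers and $h(r)\ge1-\eta$.

If $f=k$, write $t=s_{k-1}$. Obtain the matching $\tau$ from $\mu$ by moving $c_\ell$ from $s_{\ell+1}$ to $s_\ell$ for $0\le\ell\le k-2$; for $k=1$ this means $\tau=\mu$. Let $e_t$ be the unit vector at $C_t$. Apart from an entry $+1$ at $C_d$, the vector $\chi(\tau)+e_t-\chi(\mu)$ is supported on the blocks of $s_0,\dots,s_{k-1}$. All these blocks follow $C_d$, since $f=k$. We record that
\begin{equation}\label{eq:tau}
\begin{gathered}
\text{$\tau$ does not cover $t$, and the first nonzero entry of $\chi(\tau)+e_t-\chi(\mu)$}\\
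\text{is $+1$ at $C_d$, which precedes $B_t$.}
\end{gathered}
\end{equation}
As $\chi(\tau)\preceq\chi(\mu)$, the test $C_t$ cannot come after $C_d$. Hence $q_d\le q_t$, and charges (I) and (II) add up to at least $q_d$.

\emph{Step 2: charges of type (I) have a fixed threshold.}
Fix $(a,t)\in\mu^*$ and the ranks of all agents other than $a$. Let $\nu$ be the output when all edges of $a$ are deleted. It does not depend on $r_a$. Let $\Pi$ be the set of tests that precede $B_t$, which does not depend on $r_a$ either. We write $\chi_\Pi$ for the restriction of $\chi$ to $\Pi$.

Suppose that $(a,t)$ receives a charge of type (I) for some value of $r_a$, with output $\mu$. In the notation of Step 1, $a=c_k$ and $t=s_k$. Obtain $\sigma$ from $\mu$ by giving $s_\ell$ to $c_\ell$ for $k<\ell\le L$, and leaving $d'$ uncovered if it exists. The matching $\sigma$ leaves $a$ unmatched. It differs from $\mu$ only on the blocks of $s_{k+1},\dots,s_L$ and on the tests of $d'$, all of which follow $B_t$. Since $\chi(\sigma)\preceq\chi(\nu)\preceq\chi(\mu)$, we conclude that
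\begin{equation}\label{eq:nu}
\text{$\chi(\nu)$ and $\chi(\mu)$ agree on $\Pi$ and on $B_t$.}
\end{equation}
In particular, $\nu$ covers $t$, with the same owner as $\mu$. Let $y$ be the rank of this owner. Moving $t$ to $a$ in $\sigma$ changes only tests in $B_t$ and cannot improve on $\mu$, so $y<r_a$. Now $y$ is determined by $\nu$. Thus a charge of type (I) on $(a,t)$ can occur only when $r_a>y$, and it always equals $h(y)q_t/\gamma$.

\emph{Step 3: types (I) and (II) exclude each other.}
Keep the assumption of Step 2. Suppose that for another rank $r'$ of $a$, with output $\mu'$, the edge $(a,t)$ receives a charge of type (II). By \eqref{eq:tau}, there is a matching $\tau$ that does not cover $t$ and satisfies
\begin{equation}\label{eq:hot}
\chi_\Pi(\tau)+e_t\succ\chi_\Pi(\mu')
\end{equation}
in the order given by $r'$. Let $P$ be the component of $\nu\oplus\tau$ that contains $t$. It is a path that leaves $t$ by an edge of $\nu$ and enters each of its agents by an edge of $\nu$. Hence it avoids $a$. Therefore $\nu^+=(\nu\oplus P)\cup\{(a,t)\}$ and $\tau\oplus P$ are matchings in $E$, and
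\begin{equation}\label{eq:sum}
\chi_\Pi(\nu^+)+\chi_\Pi(\tau\oplus P)=\chi_\Pi(\nu)+\chi_\Pi(\tau)+e_t .
\end{equation}
For the rank of Step 2, \eqref{eq:nu} gives $\chi_\Pi(\nu^+)\preceq\chi_\Pi(\mu)=\chi_\Pi(\nu)$. Neither $\nu^+$ nor $\nu$ passes an ownership test of $a$ in $\Pi$. So $\chi_\Pi(\nu^+)\preceq\chi_\Pi(\nu)$ also holds in the order given by $r'$. In that order we have $\chi_\Pi(\tau\oplus P)\preceq\chi_\Pi(\mu')$ as well. Adding the last two inequalities and using \eqref{eq:sum} contradicts \eqref{eq:hot}.

\emph{Step 4: the expected charge.}
We average over $r_a$, with the other ranks still fixed. If some value of $r_a$ gives $(a,t)$ a charge of type (I), then none gives it a charge of type (II). For $r_a<y$ only type (III) is possible. For $r_a>y$ the charge is at most $h(y)q_t/\gamma$, because $h(y)\ge1-\eta\ge\eta$. The expected charge is at most
\[
\bigl(y\eta+(1-y)h(y)\bigr)\frac{q_t}{\gamma}\le\delta q_t .
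\]
Indeed, the bracket equals $1-\eta+\eta^2-(\eta-y)^2$ for $y\le\eta$, and $1-y(1-\eta)$ for $y\ge\eta$.

Otherwise only types (II) and (III) occur. A charge of type (II) equals $(1-h(r_a))q_t$, and $\int_0^1(1-h)=\eta^2/2$. Since $\gamma\eta^2/2=(1-\eta)^2$, the expected charge is at most $(\eta^2/2+\eta/\gamma)q_t=\delta q_t$.

Summing over $\mu^*$ gives $\mathbb{E}[w(\mu)]\ge(1-\delta)w(\mu^*)$, so the ratio is at most $1+1/(1/\delta-1)$. Finally,
\[
\frac1\delta=\gamma+\frac{2x^3}{1+x+x^2}\ge\gamma+2(x-1)=\gamma+\sqrt{2\gamma}-2 .\qedhere
\]
\end{proof}

For unit capacities and $\gamma>9/2$, the mechanism $\MR$ thus has a smaller ratio than every deterministic $\gamma$-truthful mechanism. By Theorem~\ref{thm:rlower}(i), the size of this improvement, $\Theta(\gamma^{-3/2})$ as $\gamma\to\infty$, is the best possible for universally $\gamma$-truthful mechanisms up to a constant factor.

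\section{Agents Misreporting their Capacity}\label{sec:ecms}

In the Edge and Capacity Manipulation Setting (ECMS) of \cite{AZ23}, an agent may also understate its capacity. We can go further and drop the assumption that agents only withhold information. In the \emph{unrestricted setting}, an agent may report any edges and any capacity. Its payoff is the value of the best set of at most $b_a$ tasks of $T_a$ among those it receives. In both settings, $\gamma$-truthfulness requires \eqref{eq:gt} for all the available misreports.

\begin{thm}\label{thm:ecms}
In the ECMS and in the unrestricted setting, the best approximation ratio of a deterministic $\gamma$-truthful mechanism is $1+1/\gamma$, and $\ML$ attains it.
\end{thm}

\begin{proof}
In both settings, the payoff after a misreport is $q(S)$ for a set $S$ as in Lemma~\ref{lem:dom}. So $\ML$ is $\gamma$-truthful, and its output on truthful reports is the same as before. Theorem~\ref{thm:lower} still applies, because hiding edges is still allowed.
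\end{proof}

\section{Agents with Different Values}

Finally, we let each possible edge $e$ have its own public value $v_e>0$, as in \cite{DG10}. The payoff of an agent is the value of the edge it receives, and the welfare is the sum of the payoffs. Cover tests no longer describe the welfare, so $\ML$ does not apply. For unit capacities, the same trade-off is attained by deferred acceptance with salaries \cite{CK81}, where the salaries are fictitious and the salary on an edge $e$ must lie between $v_e/\gamma$ and $v_e$. The proof is in the appendix.

\begin{thm}\label{thm:edge}
With public edge values and unit capacities, the best approximation ratio of a deterministic $\gamma$-truthful mechanism in the EMS is exactly $1+1/\gamma$. It is attained in time polynomial in the size of the input and in $\gamma$.
\end{thm}

\section{Conclusion and Future Work}

The truthful $2$-approximation and the manipulable optimal mechanisms of \cite{AZ23} are the two ends of one curve: with gains from manipulation bounded by $\gamma$, the best deterministic ratio is $1+1/\gamma$. Randomization cannot change the order of the loss, and universally $\gamma$-truthful mechanisms cannot change its leading term.

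We have not determined the exact randomized ratios. For unit capacities, the coefficient of $\sqrt\gamma$ in Theorems~\ref{thm:rlower} and~\ref{thm:shuffle} remains between $\sqrt2$ and $2$. For mechanisms that are $\gamma$-truthful in expectation, the coefficient of $1/\gamma$ remains between $0.09$ and $1$. We also do not know whether Theorems~\ref{thm:shuffle} and~\ref{thm:edge} extend to larger capacities.

\begin{thebibliography}{99}

\bibitem{ALMZ25} G.~Auricchio, J.~Liu, Q.~Ma, and J.~Zhang. Edge manipulations for the maximum vertex-weighted bipartite $b$-matching. \emph{ACM Transactions on Intelligent Systems and Technology}, 2025. doi:10.1145/3702650.

\bibitem{AZ23} G.~Auricchio and J.~Zhang. On the manipulability of maximum vertex-weighted bipartite $b$-matching mechanisms. In \emph{ECAI}, 2023. arXiv:2307.12305.

\bibitem{CESY12} I.~Caragiannis, E.~Elkind, M.~Szegedy, and L.~Yu. Mechanism design: from partial to probabilistic verification. In \emph{EC}, 2012.

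\bibitem{CKKM26} J.~Cembrano, M.~Klimm, M.~Knaack, and A.~Merino. Strategyproof mechanisms without money for 2-exchange systems. arXiv:2612.01278, 2026.

\bibitem{CDZ11} N.~Chen, X.~Deng, and J.~Zhang. How profitable are strategic behaviors in a market? In \emph{ESA}, 2011.

\bibitem{CGL11} N.~Chen, N.~Gravin, and P.~Lu. Mechanism design without money via stable matching. arXiv:1104.2872, 2011.

\bibitem{CKST24} R.~Colini-Baldeschi, S.~Klumper, G.~Sch\"afer, and A.~Tsikiridis. To trust or not to trust: assignment mechanisms with predictions in the private graph model. In \emph{EC}, 2024. arXiv:2403.03725.

\bibitem{CK81} V.~P. Crawford and E.~M. Knoer. Job matching with heterogeneous firms and workers. \emph{Econometrica}, 49(2), 1981.

\bibitem{DJK13} N.~R. Devanur, K.~Jain, and R.~D. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. In \emph{SODA}, 2013.

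\bibitem{DG10} S.~Dughmi and A.~Ghosh. Truthful assignment without money. In \emph{EC}, 2010. arXiv:1001.0436.

\bibitem{HM05} J.~W. Hatfield and P.~R. Milgrom. Matching with contracts. \emph{American Economic Review}, 95(4), 2005.

\bibitem{KVV90} R.~M. Karp, U.~V. Vazirani, and V.~V. Vazirani. An optimal algorithm for on-line bipartite matching. In \emph{STOC}, 1990.

\bibitem{R15} T.~Roughgarden. Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM}, 62(5), 2015.

\end{thebibliography}

\section*{Appendix}

This appendix contains the two proofs deferred from the main text.

\subsection*{Deferred Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:poa}]
\emph{Existence.} We use the First-Come-First-Served reports of \cite{AZ23}. In order of priority, each agent $a$ reports the set $G_a$ of its best $b_a$ tasks among those that no earlier agent reported, or all of them if there are fewer. These reports form a $b$-matching, which $\ML$ returns. Suppose that $a$ deviates. An agent $c$ of higher priority still receives all of $G_c$. Indeed, a missing task of $G_c$ would be uncovered or held by $a$, and moving it to $c$ would be feasible and would increase $\chi$. So $a$ receives at most $b_a$ of the tasks from which $G_a$ was chosen, and it does not gain.

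\emph{Lower bound.} Take the graph of Example~\ref{ex} with values $1+\epsilon$ and $1$. Agent $a_1$ secures $t_1$ by reporting nothing else, so it receives $t_1$ in every equilibrium. The welfare is then $1+\epsilon$, against an optimum of $2+\epsilon$. Hence $PoS(\ML)\ge2$.

\emph{Upper bound.} We use a smoothness argument \cite{R15}. Let $\mu$ be the output on an arbitrary profile of reports, and let $\mu^*$ be optimal for the true graph. Fix an agent $a$. Let $\mu'$ be the output when $a$ reports $\mu^*(a)$ instead, and let $U$ be the set of tasks of $\mu^*(a)$ that $\mu$ does not cover. We claim that $w_a(\mu')\ge q(U)$.

Take the trails of $(\mu,\mu')$ cut at $a$, and let $t\in U\setminus\mu'(a)$. Agent $a$ reports at most $b_a$ tasks and misses $t$, so it is unsaturated in $\mu'$. Hence $\mu'$ gives $t$ to another agent, as otherwise we could add $(a,t)$. So $t$ is the last vertex of a trail $P$. If $P$ avoided $a$, then $\mu\oplus P$ and $\mu'\oplus P$ would be feasible for their respective reports. By \eqref{eq:z}, this would give both $z(P)\prec0$ and $z(P)\succ0$. Thus $P$ starts with an edge $(a,t')\in\mu'$. The task $t'$ is inner, so $t'\in\mu'(a)\setminus U$.

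Let $P^-=P\setminus\{(a,t')\}$. Then $\mu\oplus P^-$ is feasible for the first profile, so $z(P^-)\prec0$. The set $(\mu'\oplus P)\cup\{(a,t)\}$ is feasible for the second profile, and its vector is
\[
\chi(\mu')-z(P^-)+\chi(a,t)-\chi(a,t').
\]
If $q_t>q_{t'}$, this vector would exceed $\chi(\mu')$. Hence $q_{t'}\ge q_t$. Different tasks $t$ lie on different trails, so $t\mapsto t'$ is an injection from $U\setminus\mu'(a)$ to $\mu'(a)\setminus U$. This proves the claim.

Summed over the agents, the payoffs from these deviations are at least $w(\mu^*)-w(\mu)$. The deviations do not depend on the profile. In a coarse correlated equilibrium no agent gains in expectation by switching to a fixed report, so $\mathbb{E}[w(\mu)]\ge w(\mu^*)-\mathbb{E}[w(\mu)]$. Pure and mixed equilibria are special cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound we use the one-to-one case of the results of Hatfield and Milgrom \cite{HM05}, which reads as follows. There is a finite set of contracts, each naming one agent and one task. Every agent and every task has a strict ranking of its acceptable contracts and signs at most one. Then agent-proposing deferred acceptance returns a stable set of acceptable contracts: no other contract is preferred by both of its parties to what they hold. Moreover, no agent obtains a contract that it prefers by submitting a different ranking.

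Let $\beta=1/\gamma$ and $K=\lceil\gamma\rceil$. For every possible edge $e$ and every $\ell\in\{0,\dots,K\}$, create a contract $(e,\ell)$ with salary $p(e,\ell)$ and profit $s(e,\ell)$, where
\[
p(e,\ell)=\Bigl(\beta+(1-\beta)\frac{\ell}{K}\Bigr)v_e,\qquad s(e,\ell)=(1+\beta)v_e-p(e,\ell).
\]
Both lie in $[\beta v_e,v_e]$. An agent accepts the contracts on its reported edges and ranks them by salary. A task accepts all its contracts and ranks them by profit. Ties are broken in a fixed way. The mechanism runs agent-proposing deferred acceptance and returns the edges of the signed contracts. No payment is made.

Suppose that an agent obtains the edge $e$ by hiding edges. Its salary is then at least $v_e/\gamma$. By the cited result, its salary under the truthful report is at least as large. The value of the edge it receives under the truthful report is at least that salary. Hence the mechanism is $\gamma$-truthful.

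Let $p_a$ be the final salary of agent $a$, and let $s_t$ be the final profit of task $t$, both zero for unmatched vertices. We claim that $p_a+s_t\ge v_e$ for every reported edge $e=(a,t)$. This is clear if $p_a\ge v_e=p(e,K)$. Otherwise, let $\ell$ be the smallest index with $p(e,\ell)>p_a$. Stability gives $s_t\ge s(e,\ell)$. If $\ell=0$, then $s_t\ge v_e$. If $\ell>0$, then
\[
p_a+s_t\ge p(e,\ell-1)+s(e,\ell)=\Bigl(1+\beta-\frac{1-\beta}{K}\Bigr)v_e\ge v_e .
\]
Summing over the edges of an optimal matching, the optimum is at most $\sum_ap_a+\sum_ts_t$. This sum equals $1+1/\gamma$ times the welfare of the mechanism.
\end{proof}

\end{document}
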